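# Recovery guarantees for blind quantum tomography from one random test signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind tomography estimates a quantum state together with the calibration of the device that measures it. Roth, Wilkens, Hangleiter and Eisert proved that a thresholding algorithm achieves this from $O(s\ln(en/s)+drs)$ generic measurements, for a rank-$r$ state in dimension $d$ and $s$ active calibration parameters out of $n$. We give a shorter, elementary proof. We write the normalized signals with a given support as the image of a convex body under a cubic map. A single random signal then detects half of the worst-case distortion of any measurement map with exponentially small but explicit probability, and Fubini's theorem gives the restricted isometry property. The proof uses no covering net, chaining or Gaussian comparison, and it removes a logarithm from the original bound. We include short proofs of the accompanying convergence and hardness theorems, and correct the domain on which the isometry condition must be imposed.

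## 1 Introduction

Testing a source of quantum states requires a trusted detector, while testing a detector requires a trusted source. Roth, Wilkens, Hangleiter and Eisert [1] showed that structure offers a way out. If the state has low rank and few calibration errors are present, both can be estimated from the same data. Their *sparse de-mixing thresholding* (SDT) algorithm does so efficiently, using a nearly minimal number of generic measurements.

This main result has two parts. The first says that the algorithm converges whenever the measurement map has a *restricted isometry property* (RIP). The second says that observables drawn from the Gaussian unitary ensemble (GUE) have this property. Most of the work lies in the second part, where a concentration bound for one signal must be made uniform over all signals.

How much geometry does this step need? We show that the spectral theorem and an inequality for polynomials in one variable suffice.

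### 1.1 Restricted isometry via a random test signal

A Hermitian matrix of rank at most $r$ has the form $U\operatorname{diag}(\lambda)U^\dagger$ with an isometry $U\in\mathbb C^{d\times r}$. Isometries do not form a convex set, but contractions do. Allowing $U$ to be a contraction keeps the rank at most $r$ and the Frobenius norm at most $\|\lambda\|_2$, so it introduces no new signals.

On each support, the RIP constant is therefore *exactly* the maximum modulus of a polynomial of degree at most six on a convex body. Such a polynomial retains half of its maximum on a copy of the body shrunk by a universal factor. Hence a uniformly random point detects a large RIP constant with probability exponential in minus the dimension. Since this point is independent of the measurement map, concentration for one signal finishes the proof.

### 1.2 Related work

The proof in Ref. [1] follows the covering method of Refs. [2–4]; see also the survey [5]. Beyond concentration for one signal, it has four steps:

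1. Build nets for the factors of a low-rank matrix.
2. Show by a perturbation estimate that they give a net of signals.
3. Split the difference between a signal and a net point into orthogonal low-rank pieces.
4. Solve a self-bounding inequality to pass from the net to all signals.

The first two are imported from Refs. [3, 4]. The recent general treatment in Ref. [6] also rests on nets and on splitting differences. Lemma 6 below replaces all four steps.

A second route bounds a Gaussian width and applies Gordon's comparison theorem [7, 8] or the matrix deviation inequality [9]. It yields the same scaling as ours, but relies on those deeper theorems and on bounds for operator norms of random matrices. Zhang and Kileel [10] are closest to us in treating the distortion as a polynomial. They use finite norming sets obtained from algebraic geometry, and their much more general bound loses a logarithm of the dimension.

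Our averaging mechanism is classical. Salem and Zygmund [11] and Kahane [12] bound random trigonometric polynomials by showing that they stay large on a set of definite measure. The volume estimate we need is a weak form of the Brudnyi–Ganzburg inequality [13], and we prove it directly. Markov-type inequalities are applied to random polynomials on convex sets in Ref. [14]. Averaging also replaces discretization in the PAC-Bayesian arguments of Refs. [15, 16]. Our contribution is to combine this mechanism with the exact convex parametrization above. We have not found the resulting RIP proof in the literature.

We claim no new ideas for the other two theorems. The convergence proof is the textbook argument for iterative hard thresholding [17, Sec. 6.3]. The hardness proof adapts the Motzkin–Straus reduction [18] used by Nesterov [19] and by Hillar and Lim [20].

Section 2 defines the problem and Section 3 recalls the algorithm. Section 4 states the guarantees, and Section 5 concludes. The proofs are in the appendices, with the new argument in Appendix C.

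## 2 Formal setting

Fix $1\le s\le n$ and $1\le r\le d$. A *signal* is a stack $X=\sum_{i=1}^n e_i\otimes X_i\in\mathbb C^{nd\times d}$ of $d\times d$ blocks. We use the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^\dagger Y)$, its norm $\|\cdot\|_F$, and the operator norm $\|\cdot\|_\infty$. Three closed sets of signals occur:

$$\Omega_{s,r}\subseteq\hat\Omega_{s,r}\subseteq\mathcal H_{s,r}.$$

- $\mathcal H_{s,r}$ consists of the signals with at most $s$ non-zero blocks, each Hermitian of rank at most $r$.
- $\hat\Omega_{s,r}$ is the subset in which each block is a real multiple of a density matrix, that is, positive or negative semidefinite.
- $\Omega_{s,r}$ consists of the products $\xi\otimes\rho$, where $\xi\in\mathbb R^n$ is $s$-sparse and $\rho$ is a density matrix of rank at most $r$.

Let $\mathcal A:\mathbb C^{nd\times d}\to\mathbb C^m$ be a known linear map. *Blind tomography* is the recovery of $X\in\Omega_{s,r}$ from $y=\mathcal A(X)$. *Sparse de-mixing* is the same task for $X\in\hat\Omega_{s,r}$, so it contains blind tomography.

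## 3 Algorithm

### 3.1 Hardness of the direct projection

Thresholding algorithms alternate gradient steps with projections onto the signal set. For $\Omega_{s,r}$ this projection is intractable [1], already for pure states.

**Theorem 1 (Hardness of the projection).** *Computing $\min_{X\in\Omega_{s,r}}\|T-X\|_F$ for a given $T$ is NP-hard, even for $s=n$ and $r=1$.*

The proof is in Appendix A.

### 3.2 Relaxation to sparse de-mixing

Projection onto $\hat\Omega_{s,r}$ is easy. In the Hermitian part of each block, keep either the $r$ largest positive eigenvalues or the $r$ most negative ones, whichever gives the larger Frobenius norm. Then keep the $s$ largest of the resulting blocks.

For a closed set $\Omega$, let $P_\Omega$ select a nearest point in $\Omega$. Starting from $X^0\in\Omega$, consider

$$X^{l+1}=P_\Omega\big(X^l+\mathcal A^\dagger(y-\mathcal A(X^l))\big).\tag{1}$$

For $\Omega=\hat\Omega_{s,r}$ and $X^0=0$, this is the SDT algorithm as analysed in Ref. [1], with unit step width and no tangent-space projection. Allowing general $\Omega$ also covers the variant that keeps only positive semidefinite blocks.

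## 4 Recovery guarantees

**Definition 2 (RIP constant).** The *distortion* of $\mathcal A$ and its *RIP constant* are

$$q_{\mathcal A}(X)=\|\mathcal A(X)\|_2^2-\|X\|_F^2,\qquad \delta_{s,r}(\mathcal A)=\max_{X\in\mathcal H_{s,r},\ \|X\|_F\le1}|q_{\mathcal A}(X)|.$$

By homogeneity, $|q_{\mathcal A}(X)|\le\delta_{s,r}\|X\|_F^2$ on all of $\mathcal H_{s,r}$.

The definition printed in Ref. [1] ranges only over $\hat\Omega_{s,r}$. The convergence proof there applies it to differences of signals, whose blocks may be indefinite, so it needs Definition 2. The distinction matters: with the printed definition the next theorem would be false, as we show in Appendix B.

**Theorem 3 (Recovery guarantee).** *Let $\Omega\subseteq\mathcal H_{s,r}$ be closed and suppose that $\delta_{3s,3r}(\mathcal A)<1/2$. For all $X,X^0\in\Omega$, the iterates (1) with $y=\mathcal A(X)$ satisfy*

$$\|X^l-X\|_F\le(2\delta_{3s,3r})^l\,\|X^0-X\|_F\qquad(l\ge0).$$

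The proof is in Appendix B.

A GUE matrix is $(B+B^\dagger)/2$, where the real and imaginary parts of the entries of $B$ are independent standard normal variables. Given independent $d\times d$ GUE matrices $A_i^{(k)}$, the *normalized GUE map* is

$$\mathcal A(X)_k=\frac1{\sqrt m}\sum_{i=1}^n\operatorname{Tr}\big(A_i^{(k)}X_i\big),\qquad k=1,\dots,m.$$

**Theorem 4 (RIP for GUE measurements).** *Let $0<\delta,\tau<1$. The normalized GUE map has $\delta_{s,r}<\delta$ with probability at least $1-\tau$ whenever*

$$m\ge\frac{32}{\delta^2}\Big[s\ln\frac{en}{s}+5(2d+1)rs+\ln\frac2\tau\Big].\tag{2}$$

The proof is in Appendix C. The bound in Ref. [1] has $C\ge160$ in place of $32$, and $\ln(c/\delta)$ with $c\ge51$ in place of $5$. That condition implies (2), and our conclusion holds on a larger signal set. Theorem 4 therefore contains the original RIP theorem.

Apply it with $\delta=\gamma/2$, sparsity $\min\{3s,n\}$ and rank $\min\{3r,d\}$. Together with Theorem 3, this gives the main result of Ref. [1], whose statement does not involve any RIP convention.

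**Corollary 5 (Blind tomography from generic measurements).** *Let $0<\gamma,\tau<1$ and*

$$m\ge\frac{128}{\gamma^2}\Big[3s\ln\frac{en}{s}+45(2d+1)rs+\ln\frac2\tau\Big].$$

*With probability at least $1-\tau$ over the normalized GUE map, the SDT iterates satisfy $\|X^l-X\|_F\le\gamma^l\|X\|_F$ simultaneously for all $X\in\hat\Omega_{s,r}$ and all $l\ge0$.*

## 5 Summary and outlook

The sampling guarantee for blind tomography follows from a tail bound for one signal and the volume of a shrunken convex body. Gaussianity enters only through the tail bound. For any other measurement ensemble, Lemma 6 converts such a bound into a RIP at the cost of a factor $\binom ns144^{(2d+1)rs}$ in the failure probability. Sub-sampled Pauli measurements concentrate too weakly for this to give a near-optimal result, and we do not address them.

## Appendix A: Proof of hardness

*Proof of Theorem 1.* Take a graph with vertices $1,\dots,d$, a set $E$ of $n\ge1$ edges, and clique number $\omega$. Let $T$ have one block $e_ue_v^\dagger+e_ve_u^\dagger$ for each edge $\{u,v\}$. For a unit vector $\psi\in\mathbb C^d$, optimizing each coordinate of $\xi$ gives

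$$\min_{\xi\in\mathbb R^n}\|T-\xi\otimes\psi\psi^\dagger\|_F^2=2n-4\sum_{\{u,v\}\in E}\big(\operatorname{Re}\bar\psi_u\psi_v\big)^2.$$

With $p_u=|\psi_u|^2$, the sum is at most $F(p)=\sum_{\{u,v\}\in E}p_up_v$. Equality holds for $\psi_u=\sqrt{p_u}$.

Following Ref. [18], choose a probability vector $p$ of smallest support among those maximizing $F$. If the support contained non-adjacent vertices $u,v$, then $F$ would be affine in the direction $e_u-e_v$. We could then remove one of them without decreasing $F$. So the support is a clique, and

$$F(p)=\tfrac12\Big(1-\sum_up_u^2\Big)\le\tfrac12(1-1/\omega).$$

The uniform distribution on a largest clique attains this value. The squared distance from $T$ to $\Omega_{n,1}$ is thus $2n-2+2/\omega$. Knowing it to within $1/d^2$ determines $\omega$, which is NP-hard to compute. ∎

## Appendix B: Proof of convergence

*Proof of Theorem 3.* Put $\Delta=\mathrm{Id}-\mathcal A^\dagger\mathcal A$, $H=X^l-X$ and $H'=X^{l+1}-X$. The point projected in (1) is $X+\Delta H$, and $X^{l+1}$ is at least as close to it as $X$ is. Thus $\|H'-\Delta H\|_F^2\le\|\Delta H\|_F^2$, or

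$$\|H'\|_F^2\le2\langle H',\Delta H\rangle.$$

The real span $V$ of $X,X^l,X^{l+1}$ lies in $\mathcal H_{3s,3r}$. Since $\langle Y,\Delta Y\rangle=-q_{\mathcal A}(Y)$, the compression of the self-adjoint map $\Delta$ to $V$ has norm at most $\delta_{3s,3r}$. As $H,H'\in V$, we get $\|H'\|_F^2\le2\delta_{3s,3r}\|H'\|_F\|H\|_F$. Induction on $l$ finishes the proof. ∎

**Remark (Indefinite blocks are needed).** Let $\hat\delta_{s,r}$ be the RIP constant taken over $\hat\Omega_{s,r}$ only. For $d\ge2$, set

$$W=e_1\otimes\tfrac1{\sqrt2}\operatorname{diag}(1,-1,0,\dots,0),\qquad \mathcal A(X)=\sqrt{4/3}\,\big(X-\operatorname{Tr}(W^\dagger X)W\big),$$

with the output read as a vector. If $X_1$ is semidefinite, its first two diagonal entries $a,b$ satisfy $ab\ge0$. Then

$$|\operatorname{Tr}(W^\dagger X)|^2=(a-b)^2/2\le\|X\|_F^2/2,$$

so $\hat\delta_{s,r}\le1/3$ for every $s$ and $r$. Yet $\mathcal A(W)=0$. The signals $e_1\otimes\operatorname{diag}(1,0,\dots,0)$ and $e_1\otimes\operatorname{diag}(0,1,0,\dots,0)$ therefore give the same data, and no algorithm recovers both.

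The two conventions differ by at most a factor of three. Split $X\in\mathcal H_{s,r}$ blockwise into positive and negative parts, $X=X_+-X_-$. The parallelogram law gives

$$q_{\mathcal A}(X)=2q_{\mathcal A}(X_+)+2q_{\mathcal A}(X_-)-q_{\mathcal A}(X_++X_-).$$

All three arguments on the right lie in $\hat\Omega_{s,r}$, and $X_+\perp X_-$. Hence $\delta_{s,r}\le3\hat\delta_{s,r}$. With the printed definition, Theorem 3 thus holds for $\hat\delta_{3s,3r}<1/6$, with rate $6\hat\delta_{3s,3r}$.

## Appendix C: Proof of the RIP for GUE measurements

We use Markov's inequality for polynomials [21, Sec. 5.1]: a real polynomial $f$ of degree at most $k$ satisfies $\max_{[0,1]}|f'|\le2k^2\max_{[0,1]}|f|$. For $k=6$,

$$\max_{[0,1]}|f'|\le72\max_{[0,1]}|f|.\tag{3}$$

The citation supplies only the number $72$. Some universal constant works because differentiation is a linear map on a seven-dimensional normed space.

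**Lemma 6 (Random test signal).** *Let $N=(2d+1)rs$. There is a random signal $Z\in\mathcal H_{s,r}$ with $\|Z\|_F\le1$ such that every linear map $\mathcal A$ satisfies*

$$\mathbb P_Z\Big[\,|q_{\mathcal A}(Z)|\ge\tfrac12\delta_{s,r}(\mathcal A)\Big]\ge\binom ns^{-1}144^{-N}.$$

*Proof.* Let $K\subset\mathbb R^N$ be the convex body of all $z=(\lambda_j,U_j)_{j=1}^s$ with

$$\lambda_j\in\mathbb R^r,\quad\sum_j\|\lambda_j\|_2^2\le1,\qquad U_j\in\mathbb C^{d\times r},\quad\|U_j\|_\infty\le1.$$

For a support $\Gamma=\{i_1<\dots<i_s\}\subseteq\{1,\dots,n\}$, define

$$\Phi_\Gamma(z)=\sum_{j=1}^se_{i_j}\otimes U_j\operatorname{diag}(\lambda_j)U_j^\dagger.$$

Multiplying by a contraction increases neither rank nor Frobenius norm. So $\Phi_\Gamma(z)$ lies in $\mathcal H_{s,r}$ and has norm at most one. By the spectral theorem, every such signal arises in this way. Let $Z=\Phi_\Gamma(z)$, with $\Gamma$ and $z\in K$ independent and uniform.

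Fix $\mathcal A$ and put $M=\delta_{s,r}(\mathcal A)$. Let $\Phi_{\Gamma_*}(z_*)$ attain the maximum in Definition 2. Then $p=q_{\mathcal A}\circ\Phi_{\Gamma_*}$ is a real polynomial of degree at most six, with $\max_K|p|=|p(z_*)|=M$.

For $w\in K$, the polynomial $f(t)=p(z_*+t(w-z_*))$ satisfies $|f|\le M$ on $[0,1]$ by convexity. By (3),

$$|f(1/144)|\ge M-\tfrac{72}{144}M=M/2.$$

Thus $|p|\ge M/2$ on the set $z_*+\frac1{144}(K-z_*)\subseteq K$. The point $z$ falls in this set with probability $144^{-N}$. Independently, $\Gamma=\Gamma_*$ with probability $\binom ns^{-1}$. ∎

*Proof of Theorem 4.* For Hermitian $x$, the variable $\operatorname{Tr}\big(\tfrac12(B+B^\dagger)x\big)=\operatorname{Re}\operatorname{Tr}(B^\dagger x)$ is centred normal with variance $\|x\|_F^2$. For fixed $X\in\mathcal H_{s,r}$, the distortion $q_{\mathcal A}(X)$ therefore has the law of $\|X\|_F^2(\chi_m^2/m-1)$.

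A standard normal variable $g$ satisfies

$$\mathbb E\,e^{\theta(g^2-1)}=e^{-\theta}(1-2\theta)^{-1/2}\le e^{2\theta^2}\qquad(|\theta|\le1/4).$$

The Chernoff bound with $\theta=\pm\delta/8$ then gives, whenever $\|X\|_F\le1$,

$$\mathbb P_{\mathcal A}\big[\,|q_{\mathcal A}(X)|\ge\delta/2\,\big]\le2e^{-m\delta^2/32}.\tag{4}$$

Now draw $Z$ from Lemma 6 independently of $\mathcal A$. Conditioning on $\mathcal A$ gives the first inequality below, by the lemma. Conditioning on $Z$ gives the second, by (4):

$$\binom ns^{-1}144^{-N}\;\mathbb P\big[\delta_{s,r}(\mathcal A)\ge\delta\big]\;\le\;\mathbb P\big[\,|q_{\mathcal A}(Z)|\ge\delta/2\,\big]\;\le\;2e^{-m\delta^2/32}.$$

Since $\binom ns\le(en/s)^s$ and $144<e^5$, condition (2) yields $\mathbb P[\delta_{s,r}(\mathcal A)\ge\delta]\le\tau$. ∎

## References

[1] I. Roth, J. Wilkens, D. Hangleiter and J. Eisert, *Semi-device-dependent blind quantum tomography*, Quantum **7**, 1053 (2023); arXiv:2006.03069.

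[2] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx. **28**, 253 (2008).

[3] E. J. Candès and Y. Plan, *Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements*, arXiv:1001.0339.

[4] T. Strohmer and K. Wei, *Painless breakups – efficient demixing of low rank matrices*, arXiv:1703.09848.

[5] J. Eisert, A. Flinth, B. Groß, I. Roth and G. Wunder, *Hierarchical compressed sensing*, arXiv:2104.02721.

[6] R. Chiclana, *Randomly permuted orthogonal products and fast dimension reduction*, arXiv:2608.18557, Sec. 5.

[7] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. **1317**, 84 (1988).

[8] A. S. Bandeira, A. Singer and T. Strohmer, *Mathematics of Data Science*, arXiv:2607.11938.

[9] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, *A simple tool for bounding the deviation of random matrices on geometric sets*, arXiv:1603.00897.

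[10] Y. Zhang and J. Kileel, *Norming sets for tensor and polynomial sketching*, arXiv:2506.05174.

[11] R. Salem and A. Zygmund, *Some properties of trigonometric series whose terms have random signs*, Acta Math. **91**, 245 (1954).

[12] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press (1985), Ch. 6.

[13] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Math. USSR Izv. **7**, 345 (1973).

[14] A. Defant and M. Mastyło, *Subgaussian Kahane–Salem–Zygmund inequalities in Banach spaces*, arXiv:2008.04429.

[15] R. I. Oliveira, *The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties*, arXiv:1312.2903.

[16] N. Zhivotovskiy, *Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle*, arXiv:2108.08198.

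[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser (2013).

[18] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math. **17**, 533 (1965).

[19] Yu. Nesterov, *Random walk in a simplex and quadratic optimization over convex polytopes*, CORE Discussion Paper 2003/71.

[20] C. J. Hillar and L.-H. Lim, *Most tensor problems are NP-hard*, J. ACM **60**(6), 45 (2013); arXiv:0911.1393.

[21] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer (1995).
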